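# Nonnegative Best Interpolation of Fourier Coefficients: The Admissible Exponents

Claude

*Autonomous unpublished manuscript*

The problem

$$\min\{\|x\|_p : x\ge 0,\ \hat x(n)=d_n \text{ for } n\in\Lambda\}$$

is considered for a set $\Lambda$ of positive integers and $1<p<\infty$. Under the Slater condition its solution is $z_+^{1/(p-1)}$, where $z$ has its frequencies in $\pm\Lambda$. Let $S(\Lambda)$ be the set of $p$ for which the Slater condition holds. It is shown that a subset of $(1,2)$ equals $S(\Lambda)$ for some $\Lambda$ iff it is an $F_\sigma$ set. The set $\Lambda$ can be chosen so that, at every other exponent, the representation fails for some feasible data. Thus the representation may be valid for exactly one, arbitrarily prescribed, $p<2$. In contrast, every $p>2$ in $S(\Lambda)$ has a left neighborhood in $S(\Lambda)$.

## 1. INTRODUCTION

Let $\Lambda$ be a nonempty set of positive integers, $1<p<\infty$, and $q:=p/(p-1)$. On the real space $L_p(\mathbb T)$ define $Ax:=(\hat x(n))_{n\in\Lambda}$, and give $Y:=\operatorname{ran}A$ the quotient norm. Then $Y^*$ is identified with $\operatorname{ran}A^*=L_{q,\Lambda}$, the space of real $L_q$ functions with frequencies in $\pm\Lambda$. With $C$ the cone of nonnegative functions and $d\in AC$, we consider

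$$\min\{\|x\|_p : x\in C\cap A^{-1}d\}. \tag{1.1}$$

For finitely many linear constraints, [M85] has shown that the solution has the form

$$x_0=z_+^{1/(p-1)},\qquad z\in\operatorname{ran}A^*, \tag{1.2}$$

under an independence hypothesis. In [Z93] that hypothesis is identified with the Slater condition

$$d\in\operatorname{int}AC, \tag{1.3}$$

and (1.2) is derived from (1.3) for infinite-dimensional $Y$ as well. See [D97] for weaker conditions in Hilbert spaces.

The statements in [M85, Z93] are the same for all $p$. When $\dim Y=\infty$, however, (1.3) is a hypothesis on the constraints and on $p$ together. For Fourier data it holds for all $d$ or for none. We therefore ask which sets occur as

$$S(\Lambda):=\{p\in(1,\infty): \operatorname{int}AC\ne\emptyset\}.$$

By duality, $p\in S(\Lambda)$ iff $\|f_+\|_q$ and $\|f_-\|_q$ are comparable on $L_{q,\Lambda}$. Such quasi-symmetry has been studied for eigenfunctions in [J02, M22]. Its analogue for $q=\infty$ singles out the sets that are not van der Corput sets [K78], and a related theorem on positive interpolation on Sidon sets is in [D74]. Quasi-symmetry in $L_q$ holds on every $\Lambda(q)$ set, and the random sets of [B89] give examples in which it holds only for $p$ above a threshold. This might suggest that $S(\Lambda)$ is a half-line. We know of no earlier example in which (1.3) holds for one exponent and fails for a larger one.

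In this article we prove that $S(\Lambda)$ is always an $F_\sigma$ set, and that every $F_\sigma$ subset of $(1,2)$ is equal to some $S(\Lambda)$. For the sets constructed, (1.2) is valid for all feasible data exactly when $p\in S(\Lambda)$. We also realize the intervals $(1,p_0)$ and $(1,p_0]$ for every $p_0\ge2$, and show that $S(\Lambda)$ has no isolated point beyond $2$. A full description in the range $p\geq 2$ is not obtained. Exponents of boundedness have recently been prescribed with great freedom for operators on $H^p(\mathbb T^\infty)$ in [A26]. Here there is no operator to design, since only the frequencies are at our disposal.

Section 2 contains the duality and a way of assembling $\Lambda$ from finite pieces. The main work is in Section 3, where quasi-symmetry is destroyed at one value of $q$ and preserved at larger ones. The admissible exponents are prescribed in Section 4, and Section 5 treats $p>2$.

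Our notation is the following. Each group $G$ is a closed subgroup of some $\mathbb T^r$, with Haar measure of mass $1$. For $\Sigma\subset\hat G$, $\mathcal T_\Sigma$ is the space of real trigonometric polynomials with frequencies in $\Sigma$. A *spectrum* is a nonempty symmetric subset of $\hat G\setminus\{0\}$, and $\Lambda$ is identified with the spectrum $\pm\Lambda$. The exponent conjugate to $r$ is $r'$, and $[k]:=\{1,\dots,k\}$.

## 2. PRELIMINARIES ON THE SLATER CONDITION

For a spectrum $\Gamma$, put

$$\kappa_q(\Gamma):=\inf\{\|f_-\|_q/\|f\|_q: 0\ne f\in\mathcal T_\Gamma\}.$$

Here $f_-$ may be replaced by $f_+$. As an infimum of continuous functions, $\kappa_q$ is upper semicontinuous in $q$. Since $f\in \mathcal T_\Gamma$ has mean zero,

$$|\hat f|\le\|f\|_1=2\|f_-\|_1\le2\|f_-\|_q. \tag{2.1}$$

Hence $\kappa_q>0$ for finite spectra, and adding finitely many frequencies preserves the positivity of $\kappa_q$.

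**PROPOSITION 2.1.** *The following are equivalent:*

(a) $p\in S(\Lambda)$;

(b) $AC=Y$;

(c) $\kappa_q(\Lambda)>0$;

(d) *for every $d\in Y$, (1.1) has a solution of the form (1.2);*

(e) *the solution of (1.1) tends to $0$ as $d\to0$ in $AC$.*

*In particular, $S(\Lambda)$ is an $F_\sigma$ set.*

*Proof.* Since $A$ annihilates constants, $AC$ contains the image of every real trigonometric polynomial. So $AC$ is a dense convex set, and (a) implies (b).

If (b) holds, the set $\{f\in L_{q,\Lambda}:\|f_+\|_q\le1\}$ is bounded above at each point of $Y$. The uniform boundedness principle gives (c).

If (c) holds, the convex functional $\frac1q\|z_+\|_q^q-(z,d)$ is coercive on $L_{q,\Lambda}$. At a minimizer $z$, the function $x_0:=z_+^{q-1}$ satisfies $Ax_0=d$. Every feasible $x$ has $\int zx=\|z_+\|_q^q$, so $x_0$ solves (1.1) by Hölder's inequality. Also $\|z_+\|_q^q=(z,d)\le\|z\|_q\|d\|$, so $\|x_0\|_p\le\|d\|/\kappa_q$. This gives (d) and (e). Clearly (d) implies (a).

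Finally, (e) and homogeneity give $K$ with $(f,d)\le K\|f_+\|_q\|d\|$ for $f\in L_{q,\Lambda}$ and $d\in AC$. By density, (c) follows. The last assertion holds because the sets $\{q:\kappa_q\ge1/n\}$ are closed. ■

**LEMMA 2.1.** (a) $\max\{\kappa_q(\Gamma_1),\kappa_q(\Gamma_2)\}\le\kappa_q(\Gamma_1\times\Gamma_2)\le\kappa_q(\Gamma_1)+\kappa_q(\Gamma_2)$.

(b) *For $n\geq2$, the nontrivial characters of $\mathbb Z_n$ form a spectrum with $1/(2n)\le\kappa_q\le(n^{1/q'}-1)^{-1}$.*

(c) *If $\kappa_a(\Gamma)<\varepsilon$, there is a finite spectrum $\Gamma'$ on a torus such that $\kappa_a(\Gamma')<\varepsilon$ and $\kappa_q(\Gamma')\ge\kappa_q(\Gamma)$ for all $q$.*

*Proof.* For (a), use Fubini's theorem and $(f\otimes g)_-=f_+\otimes g_-+f_-\otimes g_+$. For (b), use (2.1) with $\|f\|_\infty\le n\|f\|_1$, and test on $n\chi_{\{0\}}-1$.

For (c), let $G\subset\mathbb T^r$, and let $\tilde\Gamma\subset\mathbb Z^r$ consist of the characters whose restrictions to $G$ lie in $\Gamma$. Integration over the cosets of $G$ gives $\kappa_q(\tilde\Gamma)\ge\kappa_q(\Gamma)$. Given $f\in\mathcal T_\Gamma$, define $\tilde f(g+s):=f(g)$ for $g\in G$ and $s$ in a Borel transversal. Then $\tilde f$ has the distribution of $f$, and its frequencies lie in $\tilde\Gamma$. For suitable $f$, take as $\Gamma'$ the frequencies of a high Fejér mean of $\tilde f$. ■

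**PROPOSITION 2.2.** *Given finite spectra $\Gamma_1,\Gamma_2,\dots$ on tori, there is a set $\Lambda$ such that, for each $p\in(1,\infty)$:*

(a) *if $\inf_j\kappa_q(\Gamma_j)>0$, then $p\in S(\Lambda)$;*

(b) *otherwise, for some $d\in AC$ the solution of (1.1) is not of the form (1.2).*

The proof rests on a lemma about independent sums.

**LEMMA 2.2.** *If $\inf_j\kappa_q(\Gamma_j)>0$, there is $c>0$ such that $\|s_-\|_q\ge c\|s\|_q$ for all finite sums $s=\sum f_j(x_j)$, $f_j\in\mathcal T_{\Gamma_j}$, in independent variables $x_j$.*

*Proof.* For a finite sum $s=\sum\xi_j$ of independent bounded random variables of mean zero, put

$$\alpha:=\sum\mathbb E\,\xi_j^q\chi_{\{\xi_j>1\}},\qquad \beta:=\sum\mathbb E\big(\min(\xi_j^2,|\xi_j|)+|\xi_j|^q\chi_{\{\xi_j<-1\}}\big).$$

We claim that, along any sequence of such sums, $\|s_-\|_q\to0$ iff $\beta\to0$, and that in this case $\|s\|_q\to0$ iff $\alpha\to0$.

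Suppose $\beta\to0$, and let $T:=\sum\xi_j\chi_{\{\xi_j>1\}}$. Split each $\xi_j$ at $\pm1$, center the three parts, and apply Rosenthal's inequalities for centered and for nonnegative summands [R70]. They give $\|s-T\|_q\to0$ and $\alpha\le\mathbb ET^q\le K_q(\alpha+\beta^q)$, as required.

Conversely, suppose $\|s_-\|_q\to0$. Then $\|s\|_1\to0$, so $\mathbb E(\sum\xi_j^2)^{1/2}\to0$ by the Marcinkiewicz–Zygmund inequality. Thus $\prod\mathbb Ee^{-\xi_j^2}\to1$, which gives $\sum\mathbb E\min(\xi_j^2,1)\to0$. The event

$$B_j:=\{|\xi_i|\le1\text{ for all }i\ne j,\ |s-\xi_j|\le\tfrac12\}$$

is independent of $\xi_j$. Since $\|s-\xi_j\|_1\le\|s\|_1$, eventually all $B_j$ have probability at least $\frac12$. The events $B_j\cap\{|\xi_j|>1\}$ are disjoint, and $s/\xi_j\ge\frac12$ on them. Therefore

$$\sum\mathbb E|\xi_j|\chi_{\{|\xi_j|>1\}}\le4\|s\|_1,\qquad\sum\mathbb E|\xi_j|^q\chi_{\{\xi_j<-1\}}\le2^{q+1}\|s_-\|_q^q,$$

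and $\beta\to0$. The claim is proved.

If the lemma were false, there would be sums with $\|s\|_q=1$, $\beta\to0$, and $\alpha$ bounded below. In each, some summand $f_j$ makes contributions $\alpha_j\in(0,1]$ and $\beta_j$ with $\beta_j/\alpha_j\le\beta/\alpha$. Let $s^*:=\sum_i f_j(x+t_i)$, with $\lceil1/\alpha_j\rceil$ terms and with $x,t_1,t_2,\dots$ independent and uniform. By the claim, $\|s^*_-\|_q\to0$ and $\|s^*\|_q\not\to0$. But $s^*\in\mathcal T_{\Gamma_j}$ for fixed $(t_i)$, so $\|s^*_-\|_q\ge\kappa_q(\Gamma_j)\|s^*\|_q$, a contradiction. ■

*Proof of Proposition 2.2.* We use a lacunary substitution, as in [M68]. Number the variables of all the tori consecutively as $t_1,t_2,\dots$, and let $D_l\ge1$ bound the frequencies in $t_l$. Put $M_1:=1$ and $M_{l+1}:=8^lD_lM_l$. Then

$$\sum_{i\le l}D_iM_i\le2\cdot8^{-l}M_{l+1}, \tag{2.2}$$

so $(\nu_l)\mapsto\sum\nu_lM_l$ is injective on finitely supported sequences with $|\nu_l|\le D_l$. Let $\pm\Lambda$ be the image of $\bigcup\Gamma_j$.

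Let $F$ be a real trigonometric polynomial in $t_k,\dots,t_L$, of degree at most $D_l$ in $t_l$, and let $f(t):=F(M_kt,\dots,M_Lt)$. We show that

$$\big|\,\|f_\pm\|_q^q-\|F_\pm\|_q^q\,\big|\le\Big(\prod_{l\ge k}(1+2\pi q8^{-l})-1\Big)\|F\|_q^q. \tag{2.3}$$

Let $\Phi(y)$ be $y_\pm^q$ or $|y|^q$, and let $g$ have degree at most $D$ on $\mathbb T$. The mean of $\Phi(g)$ over a coset of $\mathbb Z_R$ differs from its mean over $\mathbb T$ by at most $R^{-1}\operatorname{Var}\Phi(g)$. By the inequalities of Hölder and Bernstein, this is at most $2\pi qDR^{-1}\|g\|_q^q$.

Now let $I_l(\Phi)$ be the mean of $\Phi(F(t_k,\dots,t_{l-1},M_lt,\dots,M_Lt))$. Given $M_{l+1}t$, the point $M_lt$ is uniform on a coset of order $8^lD_l$. Hence

$$|I_l(\Phi)-I_{l+1}(\Phi)|\le2\pi q8^{-l}I_{l+1}(|\cdot|^q),$$

and (2.3) follows by telescoping.

In case (a), Lemma 2.2 and (2.3) show that $\kappa_q>0$ once finitely many frequencies are removed from $\Lambda$. So $\kappa_q(\Lambda)>0$.

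In case (b), $\liminf_{j\to\infty}\kappa_q(\Gamma_j)=0$. By (2.3) there are $f_i\in\mathcal T_\Lambda$ with $\|(f_i)_+\|_q\le2^{-i}$ and $\|f_i\|_q\ge i$. Then $\sum(f_i)_+\in L_q$, while $\sum(f_i)_-\in L_1\setminus L_q$ by (2.1). So $u:=\sum f_i$ satisfies $u_+\in L_q$ and $u\notin L_q$.

Put $x_0:=u_+^{q-1}$ and $d:=Ax_0$. For feasible $x$, monotone convergence gives $\int ux=\int ux_0=\|u_+\|_q^q$. Thus $x_0$ solves (1.1).

Suppose $x_0=z_+^{q-1}$ with $z\in L_{q,\Lambda}$. Then $h:=z-u\ne0$ has its frequencies in $\pm\Lambda$, and it vanishes on the set $\{u>0\}$ of positive measure. Write $h=h_1+h_2$, where $h_1$ comes from $\Gamma_1,\dots,\Gamma_j$, and let $t_l$ be the last variable of $\Gamma_j$. For large $j$, $h_1$ is a nonconstant polynomial whose degree is bounded by (2.2), and $h_2$ has period $2\pi/M_{l+1}$. So $h$ has at most $4\cdot8^{-l}M_{l+1}$ zeros on almost every coset of $\mathbb Z_{M_{l+1}}$. Its zero set has measure at most $4\cdot8^{-l}\to0$, a contradiction. ■

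## 3. SEPARATION FROM LARGER DUAL EXPONENTS

This section establishes the following result. It is essential that $c(q)$ does not depend on the gap $b-a$.

**PROPOSITION 3.1.** *There is a positive function $c(q)$ on $(1,\infty)$ with the following property. For $1<a<b\le B<\infty$ and $\varepsilon>0$, there is a spectrum $\Gamma$ such that*

$$\kappa_a(\Gamma)<\varepsilon,\qquad\kappa_q(\Gamma)\ge c(q)\quad\text{for } b\le q\le B.$$

We first trade positivity for a condition on signs. For $w\in H:=\{\pm1\}^k$ and $I\subset[k]$, write $w^I:=\prod_{i\in I}w_i$. A *system of order $k$* on $G$ is a family $(\Sigma_I)_{I\subset[k]}$ of symmetric subsets of $\hat G$. Sets $\Sigma_I$ that are not specified are equal to $\hat G$. The *defect* of the system is

$$\delta_q:=\inf\max_I\|g_I-Uw^I\|_q,$$

where the infimum is over $g_I\in\mathcal T_{\Sigma_I}$, measurable $w:G\to H$, and $U\ge0$ with $\|U\|_q=1$.

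The next construction is modeled on the Hadamard code tests of complexity theory.

**LEMMA 3.1.** *Given $k$, $a>1$ and $\varepsilon>0$, there is $\eta>0$ such that every system of order $k$ with $\delta_a<\eta$ yields a spectrum $\Gamma$ with*

$$\kappa_a(\Gamma)<\varepsilon,\qquad\kappa_q(\Gamma)\ge c(k,q)\,\delta_q^{\,q}\quad\text{for all }q>1.$$

*Here $c(k,q)>0$ depends only on $k$ and $q$.*

*Proof.* Let $V:=\mathbb Z_2^\nu$, and let $\mathcal H$ be the set of homomorphisms $\phi:H\to V$. For $\gamma\in\hat V$ define $I(\gamma,\phi)$ by $\gamma(\phi(w))=w^{I(\gamma,\phi)}$. On $V\times G^{\mathcal H}$ take

$$\Gamma:=\{(\gamma,(\sigma_\phi)):\gamma\ne0,\ \sigma_\phi\in\Sigma_{I(\gamma,\phi)}\text{ for all }\phi\}.$$

If $U,w,g_I$ witness $\delta_a<\eta$, then

$$f(x,y):=\sum_{\gamma\ne0}\gamma(x)\prod_\phi g_{I(\gamma,\phi)}(y_\phi)$$

belongs to $\mathcal T_\Gamma$. Replacing each $g_I$ by $Uw^I$ turns $f$ into

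$$F(x,y):=\prod_\phi U(y_\phi)\cdot\Big(2^\nu\chi_{\{0\}}\Big(x+\sum_\phi\phi(w(y_\phi))\Big)-1\Big).$$

We have $\|F_-\|_a\le1$, $\|F\|_a\ge2^{\nu/a'}-1$, and $\|f-F\|_a\le2^\nu((1+\eta)^{|\mathcal H|}-1)$. Choosing $\nu$ large and then $\eta$ small gives $\kappa_a(\Gamma)<\varepsilon$.

For the lower bound, let $f\in\mathcal T_\Gamma$, $\|f\|_q=1$, and $\theta:=\|f_-\|_q$. Since $f$ has mean zero in $x$, the function $\bar f(y):=\int_V|f(x,y)|\,dx$ satisfies $\|\bar f\|_q\le2\theta$.

For $v\in H$ put $f_v(x,y):=f(x+\phi(v),y)$. If $v\ne \tilde v$ and $\phi$ is uniformly random, then $\phi(v)-\phi(\tilde v)$ is uniform on $V$. So

$$\mathbb E_\phi\int|f_v|^{q-1}|f_{\tilde v}|=\int|f|^{q-1}\bar f\le2\theta.$$

We can thus fix $\phi$ with

$$\sum_{v\ne \tilde v}\int\min(|f_v|,|f_{\tilde v}|)^q\le2\cdot4^k\theta. \tag{3.1}$$

At each point let $w$ be a value of $v$ maximizing $|f_v|$, and put $U:=|f_w|$. Then $\|U\|_q\ge1$. The function $g_I:=\sum_vv^If_v$ contains only frequencies with $I(\gamma,\phi)=I$, so it lies in $\mathcal T_{\Sigma_I}$ as a function of $y_\phi$. Moreover,

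$$|g_I-Uw^I|\le\sum_{v\ne w}|f_v|+2\sum_v(f_v)_-.$$

By (3.1), $\sum_I\|g_I-Uw^I\|_q^q\le K(k,q)\,\theta$. On the other hand, apply the definition of $\delta_q$ in the variable $y_\phi$ and integrate in the others. This shows that the same sum is at least $\delta_q^q\|U\|_q^q$. ■

It remains to construct systems. The first one exploits the singularity of $|t|^a$ at $0$. A small discrepancy of norms is amplified by tensor powers, as in the majorant problem [B73].

**LEMMA 3.2.** *Suppose $1<a<b\le B$, $a$ is not an even integer, and $\eta>0$. There is a system of order $3$ with $\delta_a<\eta$ and $\delta_q\ge c_1(q)>0$ for $b\le q\le B$, where $c_1(q)$ depends only on $q$.*

*Proof.* Let $b\le q\le B$, and let $\Psi(v)$, $v\in\mathbb R^4$, be either $|v|^q$ or $v_1v_2v_3v_4|v|^{q-4}$. Constants implied by $\lesssim$ depend only on $B$. We first show that, if $g:\mathbb T\to\mathbb R^4$ has degree at most $1$ and $\sup|g|=1$, then

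$$|\widehat{\Psi(g)}(n)|\lesssim|n|^{-q-1},\qquad n\neq0. \tag{3.2}$$

For $|v|\le1$ write $\Psi(v)=\sum_hh^q\psi(v/h)$, where $h=1,\frac12,\frac14,\dots$ and $\psi$ is smooth and supported in $\frac12\le|v|\le2$. All derivatives of $g$ are bounded by $1$. For $1\le r\le B+3$ the chain rule gives

$$\Big|\frac{d^r}{dt^r}\psi(g/h)\Big|\lesssim h^{1-r}\big(1+h^{-1}|g'|\chi_{\{|g|\le2h\}}\big).$$

Each component of $g$ has at most two arcs of monotonicity, so $\int_{\{|g|\le2h\}}|g'|\lesssim h$. Hence the $n$th coefficient of $\psi(g/h)$ is $\lesssim h^{1-r}|n|^{-r}$. Take $r=1$ for $h\le1/|n|$ and $r=\lceil B\rceil+2$ otherwise. Summation gives (3.2).

Let $N$ be an odd multiple of $3$, and let $Jg:=g(\cdot+\pi)$. For the subgroup $\mathbb Z_N\subset\mathbb T$,

$$\int_{\mathbb Z_N}\Psi(g)-\int_{\mathbb Z_N}\Psi(Jg)=2\sum_{l\text{ odd}}\widehat{\Psi(g)}(lN). \tag{3.3}$$

For $g$ of degree at most $1$ we have $\sup|g|\le3\int_{\mathbb Z_N}|g|$. So (3.3) is at most $KN^{-b-1}\int_{\mathbb Z_N}|g|^q$ in modulus, with $K=K(B)$.

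Now put $G:=\mathbb Z_N^m$ with $m:=\lfloor N^{1+(a+b)/2}\rfloor$, and let $J$ shift all variables by $\pi$. Shift them one at a time and telescope as for (2.3). For every $\mathbb R^4$-valued $g$ with frequencies in $\{0,\pm1\}^m$, we obtain

$$\Big|\int_G\Psi(g)-\int_G\Psi(Jg)\Big|\le\big((1+KN^{-b-1})^m-1\big)\int_G|g|^q. \tag{3.4}$$

Take $N$ so large that the factor on the right is less than $1/16$.

Let $\Sigma_{\{1\}}=\Sigma_{\{2\}}=\Sigma_{\{3\}}$ consist of the elements of $\{0,\pm1\}^m$ with an even number of nonzero entries. Let $\Sigma_{[3]}$ consist of the remaining ones. Then $J=1$ on $\mathcal T_{\Sigma_{\{i\}}}$ and $J=-1$ on $\mathcal T_{\Sigma_{[3]}}$.

For $g:=(g_{\{1\}},g_{\{2\}},g_{\{3\}},g_{[3]})$ and the second choice of $\Psi$, it follows that $\Psi(Jg)=-\Psi(g)$. By (3.4), $\int\Psi(g)\le\frac1{32}\int|g|^q$. But $g^0:=U(w_1,w_2,w_3,w_1w_2w_3)$ satisfies $\Psi(g^0)=\frac1{16}|g^0|^q$ and $\|g^0\|_q=2$. Since

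$$|\Psi(g)-\Psi(g^0)|\le K_q|g-g^0|\,(|g|+|g^0|)^{q-1},$$

the distance $\|g-g^0\|_q$ is bounded below in terms of $q$ alone. This gives $\delta_q\ge c_1(q)$.

To estimate $\delta_a$, let $u(t):=1+2\cos t$, which has simple zeros at $\pm2\pi/3$. The asymptotic expansion of Fourier integrals at algebraic singularities [E56, §2.8] gives, for $n$ divisible by $3$,

$$\widehat{|u|^a}(n)=-\frac2\pi\,3^{a/2}\,\Gamma(a+1)\sin\frac{\pi a}2\,|n|^{-a-1}+O(|n|^{-a-2}).$$

The leading coefficient is not zero. By the identity (3.3) for $|u|^a$, the norms of $u$ and $Ju$ in $L_a(\mathbb Z_N)$ differ by at least a positive multiple of $N^{-a-1}$, and both stay bounded.

Let $F$ be the $m$th tensor power of the one with the larger norm, normalized in $L_a(G)$. As $mN^{-a-1}\to\infty$, we have $\|JF\|_a\to0$. Choose

$$U:=|F|,\qquad w_1=w_2=w_3:=\operatorname{sgn}F,\qquad g_{\{i\}}:=F+JF,\qquad g_{[3]}:=F-JF,$$

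with $\operatorname{sgn}0:=1$. This shows $\delta_a\le\|JF\|_a<\eta$ for large $N$. ■

For even $a$ this argument breaks down. We replace it by an approximation property of the standard Gaussian measure $\mu$, whose thresholds are of the Mhaskar–Rakhmanov–Saff type.

**LEMMA 3.3.** *Let $n\ge2$ and $\varepsilon>0$. There is $K>0$ such that, for every $\omega\ge1$, the function $e^{\mathrm i\omega x}$ is within $\varepsilon$ in $L_n(\mu)$ of*

(a) *a polynomial of degree at most $\frac n2\omega^2+K\omega$;*

(b) *a polynomial whose Hermite components all have degree at least $\frac{n'}2\omega^2-K\omega$.*

*Proof.* Multiplication by $e^{-x^2/2n}$ is a multiple of an isometry of $L_n(\mu)$ onto $L_n(\mathbb R)$. It sends $e^{\mathrm i\omega x}$ to $\varphi:=e^{\mathrm i\omega x-x^2/2n}$. For $r\in\{n,n'\}$, the oscillator

$$\mathcal N:=\frac r2\Big(-\frac{d^2}{dx^2}+\frac{x^2}{r^2}\Big)-\frac12$$

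has the eigenvalues $j=0,1,\dots$, with eigenfunctions $P_j(x)e^{-x^2/2r}$, $\deg P_j=j$. Direct differentiation gives $\|(\mathcal N-\frac r2\omega^2)\varphi\|_2\lesssim\omega$, with constants depending only on $n$.

Fix a smooth $\psi$ supported in $[-1,1]$ with $\psi(0)=1$, and let

$$v:=\psi\Big(\frac{\mathcal N-r\omega^2/2}{K\omega}\Big)\varphi.$$

The spectral theorem gives $\|v-\varphi\|_2\lesssim1/K$.

The periodic group $e^{\mathrm i\tau\mathcal N}$ rotates phase space. So $|e^{\mathrm i\tau\mathcal N}\varphi|$ is a translate of $|e^{\mathrm i\tau\mathcal N}e^{-x^2/2n}|$, and it is bounded uniformly in $\tau$ and $\omega$. Fourier inversion of $\psi$ gives $\|v\|_\infty\lesssim1$. Hence $\|v-\varphi\|_n\lesssim K^{-2/n}$.

For $r=n$, the function $f:=ve^{x^2/2n}$ is a polynomial as in (a). For $r=n'$, the integral $\int fP\,d\mu$ is a multiple of $\int vPe^{-x^2/2n'}dx$, which vanishes when $\deg P<\frac{n'}2\omega^2-K\omega$. Approximate $f$ in $L_n(\mu)$ by polynomials and subtract their Hermite components of these degrees, which tend to zero. This gives (b). ■

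Let $T_\rho$ multiply each Walsh function of degree $j$ by $\rho^j$. We shall use the heat smoothing theorem [M14, Theorem 5.1]; see also [E20]. For $1<s<\infty$ and $0<\rho<1$ there are $K',c'>0$, depending only on $s$ and $\rho$, such that

$$\|T_\rho F\|_s\le K'e^{-c'D}\|F\|_s \tag{3.5}$$

whenever $F$, on a discrete cube of any dimension, has only Walsh components of degree at least $D$.

**LEMMA 3.4.** *Let $n\ge2$ be an integer, $b>n$, and $\eta>0$. There is a system of order $n$ with $\delta_n<\eta$ and $\delta_q\ge c_2(n)>0$ for all $q\ge b$, where $c_2(n)$ depends only on $n$.*

*Proof.* Fix a real trigonometric polynomial $P(\theta)=\sum_{l\in R}c_le^{\mathrm il\theta}$, with $R=-R$ and $0\notin R$, which is close in $L_n$ to $\operatorname{sgn}\cos\theta$. Let $\varepsilon$ be small in terms of $P,n,\eta$, and take $K$ from Lemma 3.3. The parameters $\omega$ and $L$ will be chosen large, in this order.

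Put $G:=\mathbb T^n\times\{\pm1\}^{L|R|^n}$, with circle variables $\theta_1,\dots,\theta_n$. Divide the signs into blocks of length $L$, indexed by $\mathbf j\in R^n$, and let $x_{\mathbf j}$ be $L^{-1/2}$ times the sum of block $\mathbf j$. Define

$$\Theta_i:=\theta_i+\omega_i\sum_{\mathbf j}\frac{x_{\mathbf j}}{j_i},\qquad\omega_1=\dots=\omega_{n-1}:=\omega,\quad\omega_n:=2K.$$

The $\Theta_i$ are independent and uniform. So, with $w_i:=\operatorname{sgn}\cos\Theta_i$, the functions $P(\Theta_i)$ and $\prod_iP(\Theta_i)$ are within $\eta/2$ in $L_n$ of $w_i$ and $w^{[n]}$, if $P$ is well chosen. Their expansions are

$$P(\Theta_i)=\sum_{l\in R}c_le^{\mathrm il\theta_i}\prod_{\mathbf j}\exp\Big(\mathrm i\,\frac{l\omega_i}{j_i}x_{\mathbf j}\Big), \tag{3.6}$$

$$\prod_iP(\Theta_i)=\sum_{\mathbf l\in R^n}c_{l_1}\cdots c_{l_n}e^{\mathrm i\mathbf l\cdot\theta}\prod_{\mathbf j}\exp\Big(\mathrm i\sum_i\frac{l_i\omega_i}{j_i}x_{\mathbf j}\Big). \tag{3.7}$$

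In the term $\mathbf l$ of (3.7), the variable $x_{\mathbf l}$ has the frequency $\Omega:=(n-1)\omega+2K$.

For each frequency $\lambda$ that occurs, choose a polynomial $Q_\lambda$ within $\varepsilon$ of $e^{\mathrm i\lambda x}$ in $L_n(\mu)$, with $Q_{-\lambda}=\overline{Q_\lambda}$. The frequencies in $P(\Theta_n)$ do not depend on $\omega$, and we fix their polynomials first. For $\omega$ larger than these frequencies, Lemma 3.3 allows us to take $Q_\omega$ of degree at most $D:=\frac n2\omega^2+K\omega$, and $Q_\Omega$ with Hermite degrees at least $D^*:=\frac{n'}2\Omega^2-K\Omega$. Note that

$$D^*-(n-1)D\ge2K\omega-2K^2. \tag{3.8}$$

In each $Q_\lambda(x_{\mathbf j})$, replace the monic Hermite polynomial of degree $r$ by $H_r:=r!L^{-r/2}e_r$. Here $e_r$ is the elementary symmetric function of the signs in block $\mathbf j$, so $H_r$ has pure Walsh degree $r$. Also

$$H_{r+1}=x_{\mathbf j}H_r-r\Big(1-\frac{r-1}L\Big)H_{r-1}.$$

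Thus $H_r$ is a polynomial in $x_{\mathbf j}$ whose coefficients tend to those of the Hermite polynomial as $L\to\infty$. By the central limit theorem and Khintchine's inequality, the modified $Q_\lambda$ is within $2\varepsilon$ of $e^{\mathrm i\lambda x_{\mathbf j}}$ in $L_n$ for large $L$.

Substitute these polynomials for the exponentials in the $x_{\mathbf j}$ in (3.6) and (3.7). This produces real polynomials $g_{\{i\}}$ and $g_{[n]}$. The blocks are independent, so for small $\varepsilon$ the total error in each is less than $\eta/2$. Let $\Sigma_{\{i\}}$ and $\Sigma_{[n]}$ be their sets of frequencies, and let $\Sigma_\emptyset:=\{0\}$. The choice $U=1$ shows that $\delta_n<\eta$.

Now let $q\ge b$, and suppose that $U$, $w$ and $h_I\in\mathcal T_{\Sigma_I}$ witness $\delta_q<\delta$. Since $h_\emptyset$ is constant, $\|U-1\|_q\le2\delta$, and so $\|h_I-w^I\|_q\le3\delta$. Put

$$h:=h_{\{n\}},\qquad F:=h_{\{1\}}\cdots h_{\{n-1\}}h_{[n]},\qquad s:=b/n>1.$$

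Hölder's inequality gives $\|F-w_n\|_s\le(1+3\delta)^n-1$. If $\delta$ is small in terms of $n$, then $\|h-w_n\|_q\le\frac14$ and $\|F-h\|_s\le\frac14$.

Let $\tilde F$ be the average of $F$ over $\theta_1,\dots,\theta_{n-1}$. As $h$ does not depend on these variables, $\|\tilde F-h\|_s\le\frac14$ and $\|\tilde F\|_s\le\frac32$.

Consider a product of characters that survives the averaging, and let $e^{\mathrm i\mathbf l\cdot\theta}$ be the circle part of its factor from $\Sigma_{[n]}$. That factor contains at least $D^*$ signs of block $\mathbf l$. The factor from $\Sigma_{\{i\}}$ has circle part $e^{-\mathrm il_i\theta_i}$. By (3.6), its part in block $\mathbf l$ comes from $Q_{-\omega}$ and contains at most $D$ signs. By (3.8), all Walsh degrees in $\tilde F$ are at least $2K\omega-2K^2$.

The Walsh degree of $h$, however, has a bound $D_0$ independent of $\omega$ and $L$. Fix $\rho<1$ with $\rho^{D_0}\ge0.9$. Then $\|T_\rho h-h\|_2\le\frac18$, and therefore

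$$\|T_\rho\tilde F\|_1\ge\|h\|_1-\tfrac18-\tfrac14\ge\tfrac38.$$

For large $\omega$ this contradicts (3.5), applied for each fixed $\theta_n$. ■

*Proof of Proposition 3.1.* Apply Lemma 3.1 to the system of Lemma 3.2 if $a$ is not an even integer, and to that of Lemma 3.4 with $n=a$ otherwise. The order of the system is at most $\max(3,q)$ for every $q\ge b$. So the resulting lower bound depends only on $q$. ■

## 4. PRESCRIBING THE ADMISSIBLE EXPONENTS

Separation in the other direction comes from the random $\Lambda(b)$ sets of [B89]. We need constants that are uniform in $b$, so we repeat the short deduction in [B26] from its Lemma 2.1.

For characters, that lemma reads as follows. Let $\Gamma$ be a uniformly random set of $m$ out of $N\ge2$ given characters, and let $r>2$ and $1\le\lambda\le\ell:=\log(eN)$. With probability at least $1-1/(4N)$,

$$\sum_{\gamma\in\Gamma}|\hat g(\gamma)|^2\le\frac{K_r}\lambda\Big(\ell\,\|g\|_{r'}^2+\frac mNe^\lambda\|g\|_2^2\Big)\quad\text{for all }g, \tag{4.1}$$

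where $K_r$ depends only on $r$.

**PROPOSITION 4.1.** *There is a positive function $c_3(s)$ on $(2,\infty)$ with the following property. For $2<b<a$ and $\varepsilon>0$, there is a spectrum $\Gamma$ such that $\kappa_a(\Gamma)<\varepsilon$, and $\kappa_q(\Gamma)\ge c_3(s)$ whenever $2<s\le b$ and $1<q\le s$.*

*Proof.* Choose $m:=\lceil N^{2/b}\rceil$ of the $N=2^\nu-1$ nontrivial characters of $\mathbb Z_2^\nu$ at random, and put $\alpha:=1-2/b$. With probability tending to $1$, (4.1) holds for $\lambda=1$ and $\lambda=\alpha\ell/2$, and for all the finitely many values $r=2\lceil s\rceil$, $2<s\le b$.

Fix $s$. Since $\alpha\ge1-2/s$, the constants below depend only on $s$. Let $f\in\mathcal T_\Gamma$ with $\|f\|_2=1$, and let $\tau(t)$ be the measure of $\{|f|>t\}$. For $g:=\chi_{\{|f|>t\}}\operatorname{sgn}f$, the left side of (4.1) is at least $t^2\tau(t)^2$. The two choices of $\lambda$ give

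$$\tau(t)\lesssim t^{-r}+N^{-\alpha/2}t^{-2},\qquad\tau(t)\lesssim\ell^{r/2}t^{-r}+N^{-\alpha}t^{-2}.$$

Use the first bound on $[1,\ell]$ and the second on $[\ell,\sqrt m]$. As $|f|\le\sqrt m$,

$$\|f\|_s^s\lesssim1+N^{-\alpha/2}\ell^{s-2}+\ell^{s-r/2}+N^{-\alpha}m^{(s-2)/2}\lesssim1.$$

Hölder's inequality then gives $\|f\|_s\lesssim\|f\|_1$, and (2.1) gives the lower bound for $\kappa_q$.

Finally, take $f:=\sum_{\gamma\in\Gamma}\gamma$. Then $\|f\|_a\ge2^{-\nu/a}m$, since $f(0)=m$. By Hoeffding's inequality for sampling without replacement, $\min f\ge-1-2\sqrt{m\log N}$ with probability at least $1-1/N$. So $\kappa_a(\Gamma)=O(N^{1/a-1/b}\sqrt{\log N})\to0$. ■

The main theorem now follows.

**THEOREM 4.1.** *Let $E\subset(1,\infty)$ be an $F_\sigma$ set. Suppose that every $p\in E$ with $p\ge2$ lies in an interval which is contained in $E$ and meets $(1,2)$. Then there is a set $\Lambda$ of positive integers such that:*

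(1) *for $p\in E$, every $d\in Y$ satisfies (1.3), and the solution of (1.1) has the form (1.2);*

(2) *for $p\notin E$, no $d$ satisfies (1.3), and for some $d\in AC$ the solution of (1.1) is not of the form (1.2).*

*Proof.* If $E=(1,\infty)$, take $\Lambda=\{1\}$. Otherwise write the set $E'$ of conjugate exponents as an increasing union of compact sets $F_n$, $n\ge2$.

By hypothesis, there is $s_0>2$ such that $[q,s_0]\subset E'$ for every $q\in E'\cap(1,2]$. For $q\in E'$, put $s(q):=s_0$ if $q\le2$ and $s(q):=q$ if $q>2$.

For $n\ge2$ and $a\notin E'$, form the product of the following spectra:

- the nontrivial characters of $\mathbb Z_n$;
- if $F_n$ has points above $a$, the spectrum of Proposition 3.1, with $\varepsilon=1/n$ and with $[b,B]\subset(a,\infty)$ containing those points;
- if $F_n$ has points below $a$, the spectrum of Proposition 4.1, with $\varepsilon=1/n$ and with $b<a$ chosen so that $s(q)\le b$ for all those points $q$.

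These choices are possible because $F_n$ is compact and $a\notin E'$. By Lemma 2.1 we obtain a finite spectrum $\Gamma_{n,a}$ on a torus such that

$$\kappa_q(\Gamma_{n,a})\ge1/(2n)\quad\text{for all }q, \tag{4.2}$$

$$\kappa_q(\Gamma_{n,a})\ge\min\{c(q),c_3(s(q))\}\quad\text{for }q\in F_n, \tag{4.3}$$

$$\kappa_q(\Gamma_{n,a})<3/n+(n^{1/q'}-1)^{-1}\quad\text{for }q=a. \tag{4.4}$$

By upper semicontinuity, (4.4) holds for $q$ in a neighborhood of $a$. For each $n$, countably many of these neighborhoods cover the complement of $E'$. Enumerate the corresponding spectra, for all $n$, as $\Gamma_1,\Gamma_2,\dots$.

If $q\notin E'$, then $\inf_j\kappa_q(\Gamma_j)=0$ by (4.4). If $q\in F_{n_0}$, the infimum is positive, by (4.2) for $n<n_0$ and by (4.3) for $n\ge n_0$. Propositions 2.2 and 2.1 complete the proof. ■

Combining this with Proposition 2.1, we obtain the answer below the exponent $2$.

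**COROLLARY 4.1.** *A subset of $(1,2)$ is equal to $S(\Lambda)$ for some $\Lambda$ iff it is an $F_\sigma$ set.*

**EXAMPLE.** For each $p_0\in(1,2)$ there is a $\Lambda$ for which (1.2) is valid for all feasible data iff $p=p_0$. There is another for which it is valid iff $p$ is a rational number less than $2$. By Corollary 4.1, the irrational numbers in $(1,2)$ cannot be $S(\Lambda)$. Theorem 4.1 also gives $S(\Lambda)=(1,p_0)$ and $S(\Lambda)=(1,p_0]$ for each $p_0\ge2$.

*Remarks.* (1) The set $S(\Lambda)$ is unchanged if the mean of $x$ is prescribed as well. Indeed, if $p\in S(\Lambda)$, then small data have small nonnegative interpolants, and adding a constant produces any mean near $1$. The converse follows by projection.

(2) Single exponents can also be admissible for arithmetic reasons. If $\Lambda$ is sum-free, then $\int f^3=0$ on $\mathcal T_\Lambda$, so $\frac32\in S(\Lambda)$. By Fermat's last theorem, this applies to the $k$th powers for every $k\ge3$.

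## 5. EXPONENTS LARGER THAN TWO

Corollary 4.1 does not extend beyond $2$. The obstruction is a one-sided analogue of the self-improvement of $\Lambda(q)$ sets for $q<2$ [B74].

**THEOREM 5.1.** *If $p\in S(\Lambda)$ and $p>2$, then $(p-\varepsilon,p]\subset S(\Lambda)$ for some $\varepsilon>0$.*

*Proof.* Let $\kappa:=\kappa_q(\Lambda)>0$ and $q<r<2$. Let $\xi,\tilde\xi,\xi_1,\xi_2,\dots$ be independent $r$-stable variables of mean zero, with $\mathbb Ee^{-\lambda\xi}=e^{\lambda^r}$ for $\lambda\ge0$. For $f\in\mathcal T_\Lambda$, consider the random element

$$F_n(t):=n^{-1/r}\sum_{j=1}^n\xi_jf(t+2\pi j/n)$$

of $\mathcal T_\Lambda$. By stability, $F_n(t)$ is distributed as $\alpha_n(t)\xi-\beta_n(t)\tilde\xi$, where $\alpha_n^r$ and $\beta_n^r$ are Riemann sums for $f_+^r$ and $f_-^r$. So $\alpha_n\to\alpha:=\|f_+\|_r$ and $\beta_n\to\beta:=\|f_-\|_r$ uniformly.

Taking expectations in $\|(F_n)_-\|_q^q\ge\kappa^q\|F_n\|_q^q$ and letting $n\to\infty$, we get

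$$\alpha\|\xi_-\|_q+\beta\|\xi\|_q\ge\|(\alpha\xi-\beta\tilde\xi)_-\|_q\ge\kappa\|\alpha\xi-\beta\tilde\xi\|_q\ge\kappa\alpha\|\xi\|_q.$$

Since $\mathbb Ee^{\xi_-}\le1+e$, the norm $\|\xi_-\|_q$ is bounded independently of $r$. As $r\downarrow q$, the law of $\xi$ tends to a $q$-stable law, whose $q$th absolute moment is infinite. Hence $\|\xi\|_q\to\infty$.

For all $r$ close enough to $q$, it follows that $\|f_-\|_r\ge\frac\kappa2\|f_+\|_r$ for every $f\in\mathcal T_\Lambda$. Thus $\kappa_r(\Lambda)>0$. ■

**COROLLARY 5.1.** *Let $p_0\in(1,\infty)$, $p_0\ne2$. There is a $\Lambda$ with $S(\Lambda)=\{p_0\}$ iff $p_0<2$.*

We do not know whether $S(\Lambda)=\{2\}$ is possible, nor whether $S(\Lambda)\cap[2,\infty)$ must be an interval.

## REFERENCES

[A26] V. ANDERSSON, Exotic operators on the Hardy spaces of the infinite-dimensional torus, arXiv:2609.12859, 2026.

[B73] G. BACHELIS, On the upper and lower majorant properties in $L^p(G)$, *Quart. J. Math. Oxford* **24** (1973), 119–128.

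[B74] G. BACHELIS AND S. EBENSTEIN, On $\Lambda(p)$ sets, *Pacific J. Math.* **54** (1974), 35–38.

[B89] J. BOURGAIN, Bounded orthogonal systems and the $\Lambda(p)$-set problem, *Acta Math.* **162** (1989), 227–245.

[B26] W. BURSTEIN, A. IOSEVICH, AND B. KRAUSE, Bourgain's $\Lambda(p)$ selection theorem: a greedy proof with polynomial failure bounds, arXiv:2609.12566, 2026.

[D74] S. DRURY, The Fatou–Zygmund property for Sidon sets, *Bull. Amer. Math. Soc.* **80** (1974), 535–538.

[D97] F. DEUTSCH, W. LI, AND J. WARD, A dual approach to constrained interpolation from a convex subset of Hilbert space, *J. Approx. Theory* **90** (1997), 385–414.

[E56] A. ERDÉLYI, "Asymptotic Expansions," Dover, New York, 1956.

[E20] A. ESKENAZIS AND P. IVANISVILI, Polynomial inequalities on the Hamming cube, *Probab. Theory Related Fields* **178** (2020), 235–287.

[J02] D. JAKOBSON AND N. NADIRASHVILI, Quasi-symmetry of $L^p$ norms of eigenfunctions, *Comm. Anal. Geom.* **10** (2002), 397–408.

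[K78] T. KAMAE AND M. MENDÈS FRANCE, Van der Corput's difference theorem, *Israel J. Math.* **31** (1978), 335–342.

[M68] Y. MEYER, Endomorphismes des idéaux fermés de $L^1(G)$, classes de Hardy et séries de Fourier lacunaires, *Ann. Sci. École Norm. Sup.* **1** (1968), 499–580.

[M85] C. MICCHELLI, P. SMITH, J. SWETITS, AND J. WARD, Constrained $L_p$ approximation, *Constr. Approx.* **1** (1985), 93–102.

[M14] M. MENDEL AND A. NAOR, Nonlinear spectral calculus and super-expanders, *Publ. Math. Inst. Hautes Études Sci.* **119** (2014), 1–95.

[M22] Á. MARTÍNEZ AND F. TORRES DE LIZAUR, Distribution symmetry of toral eigenfunctions, arXiv:2205.14491, 2022.

[R70] H. ROSENTHAL, On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables, *Israel J. Math.* **8** (1970), 273–303.

[Z93] K. ZHAO, Best interpolation with convex constraints, *J. Approx. Theory* **73** (1993), 119–135.
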